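# The separation needed to identify regression clusters with unknown regressor densities, with an application to edges in images

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest local maxima of a redescending M-estimator identify regression clusters if the clusters are sufficiently separated. We determine how much separation is needed, by any method. Consider a large number $L$ of clusters of comparable weight in a fixed dimension $p\ge2$. Each cluster has its own unknown regressor density, supported in the unit ball and lying in a sufficiently large Hölder ball of order $m\ge0$. Let $R_L$ be $L^{1/(m+1)-1/p}$, $(\log L)^{1/p}$ or $1$ according as $m+1$ is smaller than, equal to or larger than $p$.

For unknown errors whose absolute moment of order $m+1$ is at most $\sigma^{m+1}$, a sample of size $O(L^2)$ suffices at separation $C\sigma R_L$. At separation $c\sigma R_L$, every method needs $\exp(cL^{1/(2p)})$ observations in the worst case. For normal errors of known variance $\sigma^2$, a sample size polynomial in $L$ is possible exactly down to separations of order $\sigma R_L/\sqrt{\log L}$. Both limits are attained by the largest local maxima of an M-estimator with an oscillating score function. The results hold for classical regression and, for separations up to $cL^{-1/p}$, for orthogonal regression. They are applied to the resolution of edges.

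**Keywords:** Regression cluster, M-estimation, orthogonal regression, Hough transform, separation, sample complexity.

**AMS Subject classification:** 62H30, 62J05, 62G35, 62C20.

## 1 Introduction

Many data sets are scattered around several lines or hyperplanes. The edge points of an image are an example. Morgenthaler (1990) proposed to find such regression clusters as the local maxima of the objective function of a redescending M-estimator, and the Hough transform rests on the same idea. The difficulty is that the clusters disturb each other. They displace the maxima (Stewart 1997) and they create ghosts, that is, maxima which belong to no cluster. Chen et al. (2001) and Arslan (2002) devised additional criteria for recognizing ghosts.

Müller and Garlipp (2005) argued that the height of a maximum is a sufficient criterion when the scale parameter is small and the sample is large. In their model every cluster has its own regressor distribution (see also Hennig 2000), as it must if the clusters are edges in different parts of an image. They proved that the local maxima converge to those of a limit function. The step from this function to the true clusters relies on a separation which they do not quantify, and they illustrate it with two lines. This leaves open how much separation is needed, and whether another score function or another kind of method would need less.

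We answer both questions up to constant factors, for $L$ clusters of comparable weight in a fixed dimension $p$. Suppose that the regressor densities are supported in the unit ball and have bounded Hölder norm of order $m\ge0$, where $m=0$ means that they are bounded. Put

$$
R_L=\begin{cases}L^{\frac1{m+1}-\frac1p}&\text{if } m+1<p,\\ (\log L)^{1/p}&\text{if } m+1=p,\\ 1&\text{if } m+1>p.\end{cases}\tag{1}
$$

For unknown errors of size $\sigma$, the critical distance between the parameter vectors has the order $\sigma R_L$. Within a constant factor of this distance, the worst-case sample size jumps from $O(L^2)$ to the exponential of a power of $L$. For normal errors with known variance, the critical distance is smaller by the factor $\sqrt{\log L}$.

The lower bounds hold for every method, while the upper bounds are attained by keeping the largest local maxima of an M-estimator. So the principle of Morgenthaler and of Müller and Garlipp needs the least possible order of separation, provided that the score function may oscillate. Some such change is necessary. In classical regression, the usual score functions can have their highest maximum at a ghost at a separation of order $\sigma L^{1-1/p}$, even for infinitely smooth regressor densities, unlimited data and any scale parameter.

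For a fixed arrangement of hyperplanes and normal errors, root-$N$ consistent estimators are known (Shklyar 2016, González-Sanz et al. 2025). These results do not address the growth of the sample size with $L$. Separation thresholds for many components are known for location mixtures (Regev and Vijayaraghavan 2017, Chen and Moitra 2020, Qiao et al. 2022). The corresponding work on regression mixtures mostly assumes normal regressors (Li and Liang 2018, Diakonikolas and Kane 2020, Qiao et al. 2022, and the recent preprint [12]). For a common normal design, Kwon and Caramanis (2019) conjectured that regression mixtures might need much more separation than location mixtures. Our theorem does not concern that design. It shows that a gap of polynomial size does occur when the regressor densities vary with the cluster, and that the gap closes at the smoothness $m=p-1$.

Signed score functions have been used before. Hough space was filtered by Leavers and Boyce (1987), and Hoderlein et al. (2010) use signed kernels for random coefficients which are independent of the regressors. Our objective function is in essence an empirical ridgelet transform (Candès 1999) at one scale, and its correction for normal errors is that of Stefanski and Carroll (1990). What is new is the limit (1), and in particular the lower bound. Its proof shows that a whole cluster can be forged by slightly changing the regressor densities of other clusters.

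Section 2 describes the model and its ghosts. Section 3 introduces the estimator for classical regression, and Section 4 carries it over to orthogonal regression. Section 5 contains the main theorem for both models, and Section 6 applies it to edges. The proofs are collected in the appendix.

## 2 Ghost maxima in regression data

Let $p\ge2$ and write $\tilde x=(1,x^\top)^\top$ for $x\in\mathbb R^{p-1}$. For $\beta=(\beta_0,\dots,\beta_{p-1})^\top$, let $\bar\beta=(\beta_1,\dots,\beta_{p-1})^\top$ be the slope vector. The unit vectors belonging to the intercept and the first slope are $e_0$ and $e_1$. The closed unit ball of $\mathbb R^{p-1}$ is $B$.

We observe independent copies $Z_1,\dots,Z_N$ of $Z=(X^\top,Y)^\top$. With probability $\gamma_l$, $l=1,\dots,L$, the regressor $X$ has density $g_l$ and

$$Y=\tilde X^\top\theta_l+\varepsilon .$$

The error $\varepsilon$ has density $f$ and is independent of $X$ and of the cluster. With the residual $r(\theta,Z)=Y-\tilde X^\top\theta$, a score function $\rho$ and a scale $s>0$, the objective function is

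$$H_N(\theta)=\frac1N\sum_{n=1}^N\rho\Big(\frac{r(\theta,Z_n)}{s}\Big).\tag{2}$$

If $\rho$ is a probability density and $s$ tends to zero slowly, the limit of $H_N/s$ found by Müller and Garlipp is

$$h(\theta)=\sum_{l=1}^L\gamma_l\int f\big(\tilde x^\top(\theta-\theta_l)\big)g_l(x)\,dx .$$

One might hope for a score function which produces no ghosts. The first lemma excludes this, for signed scores as well.

**Lemma 1** *Let $F(t)=\mathrm E\rho((\varepsilon-t)/s)$ be twice continuously differentiable and not identically zero, with $F,F',F''$ integrable. Fix a regressor density with bounded support and a number $R>0$. There is a mixture of at most $p(p+3)/2+1$ clusters, all with this density and with $\|\theta_l\|>R$, for which $\mathrm EH_N$ has a strict local maximum at $0$.*

So the maxima must be selected. The second lemma shows when selection by height fails for the usual scores.

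**Lemma 2** *Let $\varepsilon\sim\mathcal N(0,\sigma^2)$. There are $c>0$ and a $C^\infty$ density, depending only on $p$, with the following property. For all large $L$ there is a mixture with equal weights whose regressor densities are translates of this density supported in $B$, whose parameters have mutual distances at least $\Delta=c\sigma L^{1-1/p}$, and for which*

$$h(\theta)<h(0)\qquad\text{and}\qquad P(|r(\theta,Z)|\le t)<P(|r(0,Z)|\le t)\quad\text{for all }t>0$$

*whenever $\theta$ is within distance $\Delta$ of some $\theta_l$.*

Let $\rho$ be bounded, continuous, even, nonconstant and nonincreasing on $[0,\infty)$. Up to an additive constant, $\rho$ is a positive mixture of indicators of symmetric intervals. In this example, therefore, $\mathrm EH_N$ is larger at $0$ than anywhere near a true parameter, whatever the scale.

## 3 Clustering of regression data with oscillating score functions

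Fix a $C^\infty$ probability density $\nu$ with support in $[1/2,1]$. For $\lambda\ge0$ define

$$\rho_\lambda(t)=\int\cos(\xi t)\,e^{\lambda^2\xi^2/2}\,\nu(\xi)\,d\xi .$$

These functions are even and decrease faster than any power. We have $\rho_0(0)=1$, $|\rho_0|\le1$ and $|\rho_0'|\le1$. Since the Fourier transform of $\rho_0$ vanishes near zero,

$$\int t^j\rho_0(t)\,dt=0,\qquad j=0,1,2,\dots\tag{3}$$

For $\varepsilon\sim\mathcal N(0,\sigma^2)$, the exponential factor removes the error on average:

$$\mathrm E\rho_{\sigma/s}\big((\varepsilon+t)/s\big)=\rho_0(t/s).\tag{4}$$

We use (2) with

$$\rho=\rho_0,\quad s=4\sigma\qquad\text{for unknown errors of size at most }\sigma,\tag{5a}$$

$$\rho=\rho_{\sigma/s},\quad s=2\sigma/\sqrt{\log N}\qquad\text{for normal errors of variance }\sigma^2.\tag{5b}$$

The set $\mathcal M=\{\theta_1,\dots,\theta_L\}$ of true parameters is estimated by

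$$\mathcal M_N=\big\{\theta;\ H_N\text{ has a local maximum at }\theta\text{ and }H_N(\theta)\ge\tfrac18\sup H_N\big\}.\tag{6}$$

This estimator uses no knowledge of $L$, of the separation or of the smoothness $m$.

The reason for (3) is the following. With a positive score, a cluster at distance $t$ from $\theta$ contributes up to about $s/t$ of its weight to $H_N(\theta)$. Many such contributions can exceed the peak of a single cluster. With (3), the contribution drops to $(s/t)^{m+1}$. For $L$ parameters with mutual distances at least $\Delta$, the contributions then add up to a multiple of $(sR_L/\Delta)^{m+1}$ times one peak.

## 4 Clustering by orthogonal regression

In the errors-in-variables model, a parameter $\theta=(a^\top,b)^\top$ with $a\in\mathbb R^p$, $\|a\|=1$, describes the hyperplane $a^\top z=b$. We identify $\theta$ with $-\theta$ and put

$$d(\theta,\theta^*)=\min\{\|\theta-\theta^*\|,\|\theta+\theta^*\|\}.$$

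The true parameters $\theta_l=(a_l^\top,b_l)^\top$ satisfy $|b_l|\le1$. Let the columns of $O_l$ form an orthonormal basis of $a_l^\perp$. An observation from the $l$th cluster is

$$Z=b_la_l+O_lX+\boldsymbol\varepsilon .$$

Here $X$ has density $g_l$. The error $\boldsymbol\varepsilon$ is independent of $X$ and of the cluster and has a spherically symmetric density. Thus $a^\top\boldsymbol\varepsilon$ has the same density $f$ for every unit vector $a$. We use (2), (5) and (6) with the residual $r(\theta,Z)=a^\top Z-b$.

**Lemma 3** *In the $l$th cluster we have $r(\theta,Z)=a^\top\boldsymbol\varepsilon+\tilde X^\top v_l(\theta)$, where $v_l(\theta_l)=0$ and $\|v_l(\theta)\|\ge d(\theta,\theta_l)/4$.*

The true parameters now lie in a compact set of dimension $p$, so their separation is at most of order $L^{-1/p}$.

## 5 The separation needed for classical and orthogonal regression clusters

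For classical regression put $d(\theta,\theta^*)=\|\theta-\theta^*\|$ and $v_l(\theta)=\theta_l-\theta$. In both models the residual in the $l$th cluster then has the form

$$\varepsilon+\tilde X^\top v_l(\theta),\qquad v_l(\theta_l)=0,\qquad\|v_l(\theta)\|\ge d(\theta,\theta_l)/4,\tag{7}$$

where $\varepsilon$ has density $f$ and is independent of $X$.

Let $\|g\|_{(0)}=\sup|g|$. For $m>0$ put $k=\lceil m\rceil-1$. Then $\|g\|_{(m)}$ is the sum of the supremum norms of the partial derivatives of order at most $k$ and of the $(m-k)$-Hölder constants of those of order $k$. These norms are taken over the whole space, so that a uniform density has smoothness $m=0$. We write $q=m+1$ and use the following conditions.

- [1] $1/(2L)\le\gamma_l\le2/L$ for all $l$.
- [2] $d(\theta_l,\theta_j)\ge\Delta$ for all $l\ne j$. For orthogonal regression we take $\Delta\le1$.
- [3] Each $g_l$ vanishes outside $B$ and satisfies $\|g_l\|_{(m)}\le M$.
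- [4a] $\int|t|^qf(t)\,dt\le\sigma^q$.
- [4b] $f$ is the density of $\mathcal N(0,\sigma^2)$.

Let $\mathcal U_\delta(\cdot)$ denote the open $\delta$-neighbourhood of a set. We say that a set estimator $\widehat{\mathcal M}$ *identifies the clusters* under given conditions if

$$P\big(\widehat{\mathcal M}\subset\mathcal U_{\Delta/4}(\mathcal M)\text{ and }\mathcal M\subset\mathcal U_{\Delta/4}(\widehat{\mathcal M})\big)\ge3/4$$

for every mixture which satisfies them. On this event $\widehat{\mathcal M}$ falls into exactly $L$ groups, one for each cluster. Let $N^*$ be the smallest sample size for which some estimator identifies the clusters. That estimator may depend on $L,\Delta,\sigma,m$ and $M$.

**Theorem 1** *Let $p\ge2$, $m\ge0$ and $M\ge M_0(p,m)$. There are positive constants $c,C,L_0$, depending only on $p,m,M$, such that the following holds for all $L\ge L_0$ and $\sigma>0$. It holds for classical regression with any $\Delta>0$, and for orthogonal regression with $0<\Delta\le cL^{-1/p}$.*

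*a) Assume [1]–[3] and [4a]. If $\Delta\ge C\sigma R_L$, then $\mathcal M_N$ with (5a) identifies the clusters for all $N\ge CL^2$. If $\Delta\le c\sigma R_L$, then*

$$N^*\ge\exp\big(cL^{1/(2p)}\big).$$

*b) Assume [1]–[3] and [4b], and put $T=\log L+(\sigma R_L/\Delta)^2$. Then $\mathcal M_N$ with (5b) identifies the clusters whenever $\log N\ge CT$, and*

$$\log N^*\ge c\min\{T,\,L^{1/(2p)}\}.$$

By part b), $N^*$ is bounded by a power of $L$ if and only if $\Delta$ is at least of order $\sigma R_L/\sqrt{\log L}$. The order of $\log N^*$ is determined as long as $T\le L^{1/(2p)}$. We do not determine it beyond this range.

The proof rests on four lemmas. The first two give the upper bounds. Let $k_l(\theta)$ be the mean of $\rho(r(\theta,Z)/s)$ in the $l$th cluster, so that $\mathrm EH_N=\sum_l\gamma_lk_l$.

**Lemma 4** *Assume [2] and [3], and either [4a] with (5a) or [4b] with (5b). Then $k_l(\theta_l)\ge3/4$ in the first case and $k_l(\theta_l)=1$ in the second. Moreover*

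$$|k_l(\theta)|\le\min\big\{1,\ C(s/d(\theta,\theta_l))^q\big\}.$$

*If $\theta_l$ is a true parameter nearest to $\theta$, then $\sum_{j\ne l}|k_j(\theta)|\le C(sR_L/\Delta)^q$.*

**Lemma 5** *For $\rho=\rho_\lambda$ and every $s>0$,*

$$\mathrm E\sup_\theta|H_N(\theta)-\mathrm EH_N(\theta)|\le Ce^{\lambda^2}N^{-1/2}.$$

The other two lemmas give the lower bounds. Write $\hat u(\xi)=\int e^{-i\xi t}u(t)\,dt$. The detail which $f$ contains below the scale $s$ is measured by

$$\delta_f(s)=\inf\big\{\|f-f_0\|_1;\ f_0\in L^1,\ \hat f_0=0\text{ outside }[-1/s,1/s]\big\}.$$

Fix a real even function $\chi$ such that $\hat\chi$ is smooth, equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Put $\chi_J(t)=\chi(t)e^{-t^2/J}$. The next lemma is an $L^1$ form of the sampling theorem with a Gaussian window (compare Qian 2003).

**Lemma 6** *Let $J\ge1$, $\tau\in\mathbb R$ and $0<\eta\le s$. Let $I\subset\mathbb Z$ contain all $j$ with $|j-\tau|\le J$. For every density $f$,*

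$$\Big\|f-\sum_{j\in I}\chi_J(j-\tau)\,f\big(\cdot-(j-\tau)\eta\big)\Big\|_1\le C\big(e^{-J/4}+\delta_f(s)\big).$$

**Lemma 7** *There are constants $M_0,A,C$, depending only on $p$ and $m$, such that for all large $L$ and all $\Delta>0$ there are two systems of weights, parameters and regressor densities for classical regression with the following properties.*

*a) Both satisfy [1]–[3] with $M=M_0$. All parameters have norm at most $C\Delta L^{1/p}$, and all regressor densities vanish outside $B/2$.*

*b) The first system has the parameter $0$. All parameters of the second have norm at least $\Delta$.*

*c) For every error density $f$, the two resulting distributions of $Z$ satisfy*

$$\|P-P'\|_1\le\frac CL\Big(\exp\big(-\tfrac14L^{1/(2p)}\big)+\delta_f(A\Delta/R_L)\Big).$$

For $m+1<p$, the parameters of the second system even have norm at least $c\Delta L^{1/p}$. The forged cluster is then far from every real one. For $m>0$, all regressor densities in both systems lie between $0.8g$ and $1.25g$ for a single $C^\infty$ density $g$.

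Lemmas 4 and 5 also give consistency for the true parameters of a fixed mixture, however strongly the clusters overlap.

**Corollary 1** *Fix a mixture with distinct parameters, positive weights and bounded regressor densities supported in $B$. Assume [4b], use (5b), and let $0<\gamma<\min_l\gamma_l$. For some constant $C_0$, with probability tending to one, $\mathcal M$ and the set of local maxima of $H_N$ of height at least $\gamma$ lie within $C_0s$ of each other. The largest height within $C_0s$ of $\theta_l$ converges in probability to $\gamma_l$.*

## 6 Application to the resolution of edges in images

We model the edge points of an image as an independent sample from the orthogonal model with $p=2$. Suppose that the lines are spread evenly, so that $\Delta=cL^{-1/2}$. By Theorem 1a), as $\sigma\to0$, the number of lines which can be identified from polynomially many points has the order $\sigma^{-(m+1)}$ for $0\le m<1$ and the order $\sigma^{-2}$ for $m>1$.

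Edges with sharp ends belong to the case $m=0$. Here the proof of Lemma 4 does not use (3), so the upper bound in Theorem 1a) also holds with $\rho(t)=e^{-t^2/2}$. This is, up to a factor, the score used by Müller and Garlipp. It succeeds at separation $C\sigma\sqrt L$.

One could suspect that the matching lower bound depends on the freedom of arbitrary bounded densities. In fact the exponent $1/2$ persists for ordinary segments. Call a mixture a *drawing* if it satisfies [1] and each $g_l$ is uniform on a subinterval of $[-1,1]$ of length at least $1/2$.

**Theorem 2** *Consider orthogonal regression with $p=2$ and [4b], and let $0<\alpha\le1/2$. There is $c_\alpha>0$ such that the following holds for all $L\ge L_0(\alpha)$. If*

$$\Delta\le L^{-\alpha}\min\{\sigma L^{1/2},L^{-1/2}\},$$

*then there are a drawing on $L$ lines satisfying [2] and a drawing on only $L-1$ of these lines with*

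$$\|P-P'\|_1\le\exp\big(-c_\alpha(\log L)^2\big).$$

The missing edge is imitated by small displacements of the end points of other edges. No sample of polynomial size reveals whether it is present.

## 7 Appendix: Proofs

The constants $c,C$ may change from line to line. They depend only on $p,m,M$ and on the fixed auxiliary functions. One of these is a $C^\infty$ probability density $g$ on $\mathbb R^{p-1}$ which is a nonincreasing function of $\|x\|$ and vanishes outside $B/2$.

We use three elementary facts. First, let $d_1\le d_2\le\dots$ be the distances from a point to the members of a set satisfying [2]. Then

$$d_j\ge c\Delta j^{1/p}\qquad(j\ge2).\tag{8}$$

Indeed $d_j\ge\Delta/2$, so a ball of radius $2d_j$ contains $j$ disjoint balls of radius $\Delta/2$. Now compare $p$-dimensional volumes.

Second, for $v\in\mathbb R^p$,

$$\|\bar v\|\le\|v\|/3\quad\text{implies}\quad|\tilde x^\top v|>0.6\|v\|\ \text{ for all }x\in B\quad(v\ne0).\tag{9}$$

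Third, the Cauchy–Schwarz inequality and Plancherel's theorem give, for functions on $\mathbb R$,

$$\|u\|_1\le\|\hat u\|_2+\|\hat u'\|_2.\tag{10}$$

**Proof of Lemma 1.** Put $k(u)=\mathrm EF(\tilde X^\top u)$, so that $\mathrm EH_N(\theta)=\sum_l\gamma_lk(\theta-\theta_l)$. Consider the convex hull of the pairs $(\nabla k(u),\nabla^2k(u))$ with $\|u\|>R$. If it contains a pair $(0,S)$ with $S$ negative definite, the assertion follows from Carathéodory's theorem.

Otherwise the hull can be separated from the convex cone of these pairs. So there are a vector $b$ and a symmetric matrix $A$, not both zero, with

$$W(u):=\mathrm E\big[b^\top\tilde X\,F'(\tilde X^\top u)+\tilde X^\top A\tilde X\,F''(\tilde X^\top u)\big]\ge0\qquad(\|u\|>R).$$

Since $\int F'=\int F''=0$, the integral of $W$ over the intercept $u_0$ is zero. Hence $W(u)=0$ whenever $\|\bar u\|>R$. Take the Fourier transform in $u_0$ at a point $\xi\ne0$ with $\hat F(\xi)\ne0$. This gives

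$$\mathrm E\big[(i\xi\,b^\top\tilde X-\xi^2\tilde X^\top A\tilde X)\,e^{i\xi X^\top\bar u}\big]=0$$

for $\|\bar u\|>R$. The left side is analytic in $\bar u$ because $X$ is bounded, so it vanishes identically. Thus $b^\top\tilde X=\tilde X^\top A\tilde X=0$ almost surely. As $X$ has a density, $b=0$ and $A=0$, a contradiction. □

**Proof of Lemma 2.** Let $D=\sigma L$. For a small $c$, the ball with centre $De_1$ and radius $D/10$ contains points $\theta_1,\dots,\theta_L$ with mutual distances at least $\Delta=cDL^{-1/p}$. Put $z_l=-\theta_{l0}/\theta_{l1}\in[-1/9,1/9]$ and $x_l=(z_l,0,\dots,0)^\top$, so that $\tilde x_l^\top\theta_l=0$. In the $l$th cluster let $X=x_l+\kappa X_0$, where $X_0$ has density $g$. We choose first $\kappa$ small and then $L$ large. The constants below do not depend on $\kappa$.

In the $l$th cluster $Y=\kappa X_0^\top\bar\theta_l+\varepsilon$. Hence $Y$ has a symmetric unimodal density, and $|Y|\le\kappa D+|\varepsilon|$. The function $t\mapsto P(|Y|\le t)$ is therefore concave, and it is at least $3/4$ at $t=2\kappa D$. Consequently

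$$P(|Y|\le t)\ge\tfrac34\min\{1,t/(2\kappa D)\},\qquad h(0)\ge3/(16\kappa D).\tag{11}$$

Next we show that

$$h(\beta)\le C\kappa^{-1/2}/D\qquad\text{if }\|\beta-De_1\|\le D/4.\tag{12}$$

Write $h=L^{-1}\sum_lh_l$. We always have $h_l\le1/\sigma$. With $v=\beta-\theta_l$ we also have $h_l(\beta)\le C/(\kappa\|v\|)$. For $\|\bar v\|>\|v\|/3$, this is a bound for the density of $\tilde X^\top v$. Otherwise it follows from (9) and $f(t)\le1/|t|$.

If $|\tilde x_l^\top\beta|\ge\kappa D$, then $|\tilde X^\top v|\ge\kappa D/2$. Since $f(t)\le\sigma/t^2$, we get $h_l(\beta)\le4/(\kappa^2LD)\le1/D$.

For the remaining $l$ we have $|z_l-z|<4\kappa/3$, where $z=-\beta_0/\beta_1$, and therefore $|\theta_{l0}+z\theta_{l1}|<2\kappa D$. These parameters lie in a slab of width at most $4\kappa D$. By comparing volumes, there are at most $C\kappa L$ of them. By (8), their contribution to $h(\beta)$ is at most

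$$\frac1{L\sigma}+\frac CL\sum_{2\le j\le C\kappa L}\frac1{\kappa\Delta j^{1/p}}\le\frac{C\kappa^{-1/p}}D .$$

This proves (12).

Now let $\theta$ be within $\Delta$ of a true parameter, and put $t_0=\kappa^{2/3}D$. By (11) and (12), $h(\theta)<h(0)$. For $0<t\le t_0$,

$$P(|r(\theta,Z)|\le t)=\int_{-t}^th(\theta+ue_0)\,du\le C\kappa^{-1/2}t/D .$$

For small $\kappa$ this is less than $1/2$ and less than the lower bound in (11).

It remains to treat $t>t_0$. We have $P(|r(\theta,Z)|>t_0)\ge1/2$ and $P(|\varepsilon|>t_0/2)\le1/4$. So $r(\theta,Z)-\varepsilon$, which is independent of $\varepsilon$, exceeds $t_0/2$ in absolute value with probability at least $1/4$. With the standard normal tail function $\bar\Phi$,

$$P(|r(\theta,Z)|>t)\ge\tfrac14\bar\Phi\Big(\frac{t-t_0/2}\sigma\Big)>2\bar\Phi\Big(\frac{t-\kappa D}\sigma\Big)\ge P(|Y|>t).$$

The middle inequality uses $t_0/2-\kappa D\ge3\sigma$ and $\bar\Phi(u+3)\le e^{-9/2}\bar\Phi(u)$ for $u\ge0$. □

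**Proof of Lemma 3.** The representation holds with $v_0=b_la^\top a_l-b$ and $\bar v=O_l^\top a$. Choose the sign of $\theta$ so that $a^\top a_l=\cos\varphi$ with $0\le\varphi\le\pi/2$. Then $\|\bar v\|=\sin\varphi$, and

$$\|a-a_l\|\le\sqrt2\sin\varphi,\qquad|b-b_l|\le|v_0|+1-\cos\varphi\le|v_0|+\sin\varphi .$$

Hence $d(\theta,\theta_l)\le4\|v\|$. □

**Proof of Lemma 4.** We first show that, for $X$ with density $g_l$, all real $e$ and all $v\ne0$,

$$\big|\mathrm E\rho_0\big((e+\tilde X^\top v)/s\big)\big|\le C\big((s+|e|)/\|v\|\big)^q.\tag{13}$$

We may assume $s+|e|\le\|v\|/4$. Put $V=\tilde X^\top v/\|v\|$. On $[-1/2,1/2]$, the distribution of $V$ has a density $\pi$ whose Hölder norm of order $m$ on this interval is at most $C$. Indeed, if $\|\bar v\|\le\|v\|/3$, then $\pi=0$ by (9). Otherwise $\pi$ is a one-dimensional marginal of $g_l$, shifted and scaled by a factor between $1/3$ and $1$.

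Let $t_0=-e/\|v\|$, $\eta=s/\|v\|$ and $I=[t_0-1/4,t_0+1/4]$. Let $\pi_0$ be the Taylor polynomial of $\pi$ at $t_0$ of degree $\lceil m\rceil-1$, with $\pi_0=0$ if $m=0$. Its coefficients are bounded by $C$, and $|\pi(t)-\pi_0(t)|\le C|t-t_0|^m$ on $I$. Put $K(t)=\rho_0((t-t_0)/\eta)$. By (3), $\int K\pi_0=0$, so that

$$\mathrm EK(V)=\int_IK\,(\pi-\pi_0)+\mathrm E\big[K(V);\,V\notin I\big]-\int_{\mathbb R\setminus I}K\pi_0 .$$

The first term is at most $C\eta^{m+1}$ in absolute value. So are the other two, because $\rho_0$ decreases faster than any power. This proves (13).

Under [4a], average (13) over $e=\varepsilon$ and use $\mathrm E(s+|\varepsilon|)^q\le(s+\sigma)^q$. Under [4b], use (4) and then (13) with $e=0$. In both cases (7) gives the stated bound on $k_l$. Furthermore $k_l(\theta_l)\ge1-\mathrm E|\varepsilon|/s\ge3/4$ under [4a], and $k_l(\theta_l)=1$ under [4b]. Finally, by (8) and (1),

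$$\sum_{j\ne l}|k_j(\theta)|\le C(s/\Delta)^q\sum_{j=2}^Lj^{-q/p}\le C(sR_L/\Delta)^q.\qquad\square$$

**Proof of Lemma 5.** Let $P_N$ be the empirical distribution. From $\rho(t)=-\int_t^\infty\rho'$ we get

$$H_N(\theta)-\mathrm EH_N(\theta)=-\int\rho'(u)\,(P_N-P)\{z;\ r(\theta,z)\le su\}\,du .$$

The sets in this formula are half-spaces of $\mathbb R^p$, which form a class of Vapnik–Chervonenkis dimension $p+1$. For a class of dimension $V$, the expected supremum of $|P_N-P|$ is at most $C\sqrt{V/N}$ (Vershynin 2018, Theorem 8.3.23). By (10),

$$\|\rho_\lambda'\|_1\le C(1+\lambda^2)e^{\lambda^2/2}\le Ce^{\lambda^2}.\qquad\square$$

**Proof of Lemma 6.** We have $\sum_j|\chi(j-\tau)|\le C$ uniformly in $\tau$. Replacing $I$ by $\mathbb Z$ therefore changes the norm by at most $Ce^{-J}$. Replacing $f$ by a function $f_0$ from the definition of $\delta_f(s)$ changes it by at most $C\|f-f_0\|_1$. Since $\delta_f(s)\le1$, we may assume $\|f_0\|_1\le3$.

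By Poisson's summation formula,

$$\sum_{j\in\mathbb Z}\chi(j-\tau)e^{-i\xi(j-\tau)}=\sum_{k\in\mathbb Z}\hat\chi(\xi+2\pi k)e^{-2\pi ik\tau}=1\qquad(|\xi|\le2).$$

For real $v$ define

$$S_v=\sum_{j\in\mathbb Z}\chi(j-\tau)e^{-iv(j-\tau)}f_0\big(\cdot-(j-\tau)\eta\big).$$

Then $\|S_v\|_1\le C$. If $|v|\le1$, then $|v+\eta\xi|\le2$ on the support of $\hat f_0$. Taking Fourier transforms shows that $S_v=f_0$ in this case.

Let $V\sim\mathcal N(0,2/J)$. Since $\mathrm Ee^{-iVt}=e^{-t^2/J}$, the series to be estimated equals $\mathrm ES_V$. Its distance from $f_0$ is at most $CP(|V|>1)\le Ce^{-J/4}$. □

**Proof of Lemma 7.** By rescaling $y$ we may assume $\Delta=1$. Put $w=A/R_L$. We choose first the integer $A$ and then $L$ sufficiently large. Write

$$Q(\beta,u)(x,y)=u(x)f(y-\tilde x^\top\beta),\qquad\zeta=\exp\big(-\tfrac14L^{1/(2p)}\big)+\delta_f(w).$$

We shall construct:

- a probability density $g_0\le2g$ with $\|g_0\|_{(m)}\le2\|g\|_{(m)}$;
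- at most $L/6$ parameters $\beta_\iota$ of norm at most $CL^{1/p}$, which have distance at least $1$ from each other and from $0$;
- functions $u_\iota$ with

$$|u_\iota|\le g/10,\qquad\|u_\iota\|_{(m)}\le1,\qquad\sum_\iota\|u_\iota\|_1\le C,\tag{14}$$

$$\Big\|Q(0,g_0)-\sum_\iota Q(\beta_\iota,u_\iota)\Big\|_1\le C\zeta.\tag{15}$$

None of these objects depends on $f$. Steps 1 to 3 treat $q\le p$, Step 4 treats $q>p$, and Step 5 builds the two mixtures.

*Step 1: the hyperplanes.* Let $q\le p$. Then $R_L\to\infty$, so we may assume $w\le1/2$. Let $J_{\max}$ be the largest power of $6$ with $J_{\max}^p\le L/(100p)$. If $q<p$, put $\mathcal J=\{J_{\max}\}$. If $q=p$, let $\mathcal J$ consist of all powers of $6$ between $L^{1/(2p)}$ and $J_{\max}$. With $n=|\mathcal J|$ we have in both cases

$$J\ge L^{1/(2p)}\quad\text{and}\quad nJ^{p-q}\ge cR_L^q\qquad(J\in\mathcal J).\tag{16}$$

Fix $J\in\mathcal J$. For each $\omega\in\{1/J,2/J,\dots,1\}^{p-2}$, a shift $U_\omega\in[0,1]$ will be chosen in Step 2. For $p=2$ there is a single, empty, $\omega$. Let $\mathcal L_J$ be the set of affine functions

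$$\ell(x)=x_1-\omega^\top(x_2,\dots,x_{p-1})^\top-z,\qquad z\in J^{-1}(U_\omega+\mathbb Z),\quad|z|\le p.$$

For $\ell\in\mathcal L_J$ and $j=J,\dots,5J$, define $\beta_{J\ell j}$ by

$$\tilde x^\top\beta_{J\ell j}=j\,\ell(x)-2Jw.\tag{17}$$

The number of these parameters is at most $\sum_J15pJ^p\le L/6$, and their norms are at most $CL^{1/p}$.

The first slope of $\beta_{J\ell j}$ is the positive integer $j$, and $j$ determines $J$. So parameters with different $j$ have distance at least $1$ from each other and from $0$. The coefficient vectors of two members of $\mathcal L_J$ differ by at least $1/J$. So parameters with the same $j$ have distance at least $j/J\ge1$.

*Step 2: a partition of unity.* Fix a smooth function $0\le\psi\le1$ which vanishes outside $[1/2,1]$ and equals $1$ on $[0.6,0.9]$. Put

$$\Psi_J(x)=\sum_{\ell\in\mathcal L_J}\psi(\ell(x)/w),\qquad\Lambda_J=wJ^{p-1}.$$

Draw the shifts independently and uniformly. For $x\in B$ and an interval $I\subset[0,2]$, let $S(x,I)$ be the number of $\ell\in\mathcal L_J$ with $\ell(x)/w\in I$. The restriction $|z|\le p$ has no effect on this count. Each $\omega$ contributes $\lfloor wJ|I|\rfloor$ plus a Bernoulli variable, with total mean $wJ|I|$. Thus $S(x,I)$ is a sum of independent $\{0,1\}$-valued variables with mean $|I|\Lambda_J$. By Chernoff's inequality,

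$$P\Big(\big|S(x,I)-|I|\Lambda_J\big|\ge|I|\Lambda_J/2\Big)\le2e^{-|I|\Lambda_J/12}.\tag{18}$$

Let $m>0$. Then $\Lambda_J\ge L^c$. Indeed, $\Lambda_J\ge cL^{1-1/q}$ if $q<p$, and $\Lambda_J\ge L^{1/(2p)}/\log L$ if $q=p$. Take a $w/(10p)$-net of $B$ with at most $(C/w)^{p-1}\le(CL)^{p-1}$ points. Apply (18) at all net points with $I=[0.7,0.8]$ and $I=[0.4,1.1]$. For large $L$, the shifts can be chosen so that none of the exceptional events occurs. Passing to the nearest net point changes $\ell/w$ by at most $0.1$. Hence

$$\Psi_J(x)\ge\Lambda_J/20,\qquad S(x,[1/2,1])\le2\Lambda_J\qquad\text{for all }x\in B.\tag{19}$$

In this case put $g_0=g$.

Let $m=0$. Then $q<p$, there is only one $J$, and $\Lambda_J\ge cA$. Put $G=\{x\in B;\ \Psi_J(x)\ge\Lambda_J/20\}$. For large $A$, (18) shows that each $x\in B$ belongs to $G$ with probability at least $1/2$. By Fubini's theorem, the shifts can be chosen so that $\int_Gg\ge1/2$. In this case put $g_0=g1_G/\int_Gg$.

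*Step 3: the perturbations.* Put $\tau_\ell(x)=2Jw/\ell(x)$ and

$$u_{J\ell j}(x)=\frac{g_0(x)\,\psi(\ell(x)/w)}{n\,\Psi_J(x)}\ \chi_J\big(j-\tau_\ell(x)\big),\tag{20}$$

with the value zero where the numerator vanishes.

Where it does not vanish, $\eta=\ell(x)$ lies in $[w/2,w]$ and $\tau=\tau_\ell(x)$ lies in $[2J,4J]$. By (17),

$$\tilde x^\top\beta_{J\ell j}=(j-\tau)\eta .$$

So above the point $x$, the hyperplanes belonging to $\ell$ are equally spaced, and Lemma 6 applies with $I=\{J,\dots,5J\}$ and $s=w$. The fractions in (20) are nonnegative, and their sum over $\ell$ and $J$ is $g_0(x)$. Multiplying the inequality of Lemma 6 by these fractions, summing, and integrating over $x$ gives (15). The third part of (14) follows in the same way from $\sum_j|\chi_J(j-\tau)|\le C$.

For the other parts of (14), note first that $|u_{J\ell j}|\le Cg/(n\Lambda_J)$. Let $m>0$, and consider partial derivatives of order $k\le\lceil m\rceil$ on the support of the numerator in (20).

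- Those of $\psi(\ell/w)$ are bounded by $Cw^{-k}$.
- By (19), those of $\Psi_J$ are bounded by $C\Lambda_Jw^{-k}$, and those of $1/\Psi_J$ by $C\Lambda_J^{-1}w^{-k}$.
- Those of $\tau_\ell$ are bounded by $CJw^{-k}$.
- Those of $\chi_J$ are bounded uniformly in $J$.

By the product and chain rules, the derivatives of order $k$ of $u_{J\ell j}$ are bounded by $C(J/w)^k/(n\Lambda_J)$. Interpolate between the orders $\lceil m\rceil-1$ and $\lceil m\rceil$ and use (16). This gives

$$\|u_{J\ell j}\|_{(m)}\le\frac{C(J/w)^m}{n\Lambda_J}=\frac C{n\,w^qJ^{p-q}}\le\frac C{A^q}.$$

For $m=0$ the same chain of inequalities follows from the pointwise bound. Since $J/w\ge1$, it also shows that $1/(n\Lambda_J)\le CA^{-q}$. The constants do not depend on $A$. So (14) holds for large $A$.

*Step 4: the case $q>p$.* Here $w=A$. Put $g_0=g$ and $J=\lceil L^{1/(2p)}\rceil$. For $i=1,\dots,A-1$ and $|j|\le J+1$, define

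$$\beta_{ij}=(jA-i)e_0,\qquad u_{ij}=\frac{\chi_J(j-i/A)}{A-1}\,g .$$

The intercepts are distinct nonzero integers. For large $L$, their number and size are as required. For large $A$, (14) holds. Apply Lemma 6 with $\tau=i/A$ and $\eta=s=A$, and average over $i$. This gives (15).

*Step 5: the two mixtures.* Choose $D=CL^{1/p}$ so that $\|\beta_\iota\|\le D/3$ for all $\iota$. Up to normalization, define

$$P=Q(0,g_0)+\sum_\iota Q(\beta_\iota,g)+\sum_\iota Q(\beta_\iota+De_0,\,g+u_\iota)+Q_0,$$

$$P'=Q(De_0,g_0)+\sum_\iota Q(\beta_\iota,\,g+u_\iota)+\sum_\iota Q(\beta_\iota+De_0,g)+Q_0 .$$

Here $Q_0$ is a sum of terms $Q(\beta,g)$ which brings the number of clusters to $L$. Its parameters are distinct points of $2De_0+\{1,\dots,\lceil L^{1/p}\rceil\}^p$.

By (14), each term is nonnegative and has mass between $0.9$ and $1.1$. Both sums have the same total mass $L+\sum_\iota\int u_\iota=L+O(1)$. After normalization, a) and b) therefore hold with $M_0=2\|g\|_{(m)}+2$. The difference of the two sums is the function in (15) minus its translate by $D$ in the variable $y$. This gives c). □

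**Proof of Theorem 1.** *1. Upper bounds.* For (5b) we have $e^{\lambda^2}=N^{1/4}$. So in both parts, a large constant $C$ in the hypotheses makes $sR_L/\Delta$ and $Le^{\lambda^2}N^{-1/2}$ as small as we please. By [1], Lemmas 4 and 5 and Markov's inequality, the following holds with probability at least $3/4$. For all $\theta$, with $\theta_l$ a nearest true parameter,

$$|H_N(\theta)-\gamma_lk_l(\theta)|\le0.02/L .$$

Choose $C_0$ so that $|k_l(\theta)|\le0.005$ for $d(\theta,\theta_l)\ge C_0s$. Since $R_L\ge1$, we may assume $C_0s<\Delta/4$. On the above event,

$$LH_N\le2.02\text{ everywhere},\qquad LH_N(\theta_l)\ge0.355,\qquad LH_N\le0.03\text{ outside }\mathcal U_{C_0s}(\mathcal M).$$

The threshold in (6) therefore lies between $0.044/L$ and $0.253/L$. Hence $\mathcal M_N\subset\mathcal U_{C_0s}(\mathcal M)$. Conversely, the maximum of $H_N$ over the closed ball of radius $C_0s$ about $\theta_l$ is attained in the interior and exceeds the threshold. So it gives a point of $\mathcal M_N$.

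*2. Lower bounds for classical regression.* Take the two systems of Lemma 7, and suppose that $\widehat{\mathcal M}$ identifies the clusters. The event that $\widehat{\mathcal M}$ meets $\mathcal U_{\Delta/4}(\{0\})$ has probability at least $3/4$ under the first system and at most $1/4$ under the second. The $L^1$ distance of the $N$-fold products is at most $N\|P-P'\|_1$, so $N\|P-P'\|_1\ge1$. Thus for every admissible $f$,

$$N^*\ge\frac{cL}{\exp(-\frac14L^{1/(2p)})+\delta_f(A\Delta/R_L)}.\tag{21}$$

For a), let $\hat u\ne0$ be smooth, real, even and supported in $[-1/2,1/2]$. Let $f(t)$ be proportional to $u(t/(c_1\sigma))^2$. For a small constant $c_1$, this density satisfies [4a]. Moreover $\delta_f(s)=0$ for $s\le c_1\sigma$. So (21) gives the assertion for $\Delta\le c_1\sigma R_L/A$.

For b), we claim that the normal density satisfies

$$\delta_f(s)\le Ce^{-\sigma^2/(9s^2)}.$$

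By scaling let $\sigma=1$. For $s>1$ use $\delta_f\le1$. For $s\le1$ take $\hat f_0(\xi)=e^{-\xi^2/2}\hat\chi(3s\xi)$. Then $\hat f-\hat f_0$ vanishes for $|\xi|\le2/(3s)$, and (10) gives the claim. Now (21) yields

$$\log N^*\ge\log L-C+c\min\{L^{1/(2p)},(\sigma R_L/\Delta)^2\},$$

which implies the assertion for large $L$.

*3. Lower bounds for orthogonal regression.* The hyperplane $y=\tilde x^\top\beta$ has the parameter

$$\theta(\beta)=(-\bar\beta^\top,1,\beta_0)^\top/\sqrt{1+\|\bar\beta\|^2}.$$

The derivative of this map at $0$ is an isometry. On a small ball about $0$ we therefore have $d(\theta(\beta),\theta(\beta^*))\ge\|\beta-\beta^*\|/2$. On this ball, orthonormal coordinates on the hyperplane can be chosen to differ from $x$ by an affine map close to the identity.

Apply Lemma 7 with $2\Delta$ in place of $\Delta$. For $\Delta\le cL^{-1/p}$, all parameters lie in that ball. So the two distributions of $(X^\top,\tilde X^\top\beta)^\top$ define orthogonal models satisfying [1]–[3], after $M_0$ has been enlarged.

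Condition on the first $p-1$ coordinates of $\boldsymbol\varepsilon$. The observation is then a translate of an observation from the classical model, whose error density is the conditional density of the last coordinate. By convexity of the $L^1$ norm, Lemma 7c) remains true with $\delta_f$ replaced by its supremum over these conditional densities.

Under [4b] all conditional densities are $\mathcal N(0,\sigma^2)$. Under [4a], give $\boldsymbol\varepsilon$ a density proportional to $u(z/(c_1\sigma))^2$, where $\hat u\ne0$ is now a smooth real radial function on $\mathbb R^p$ supported in the ball of radius $1/2$. Every conditional density then has $\delta(s)=0$ for $s\le c_1\sigma$. The argument of part 2 applies unchanged. □

**Proof of Corollary 1.** Conditions [2] and [3] hold with $m=0$ and suitable fixed $\Delta$ and $M$. By Lemmas 4 and 5,

$$\sup_\theta|H_N(\theta)-\gamma_lk_l(\theta)|\to0$$

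in probability, where $\theta_l$ is a true parameter nearest to $\theta$. Moreover $k_l\le1=k_l(\theta_l)$. Choose $C_0$ so that $|k_l(\theta)|\le\gamma/2$ for $d(\theta,\theta_l)\ge C_0s$, and conclude as in part 1 of the preceding proof. □

**Proof of Theorem 2.** We construct the drawings for classical regression with separation $\Delta'=2\Delta$, and then transfer them as in part 3 above. Put

$$n=\Big\lfloor\frac\alpha6\log_2L\Big\rfloor,\qquad k=2^n,\qquad I=\lfloor L/k\rfloor,\qquad b=3\Delta'\sqrt{kL}.$$

The edge to be removed is $y=0$, $|x|\le1/4$. Divide $[-1/4,1/4]$ into consecutive intervals $W_i=[z_i,z_i+1/(2I)]$, $i=1,\dots,I$. With $W_i$ we associate the lines

$$y=jb_i(x-z_i),\qquad j=1,\dots,k-1,$$

where the numbers $b_i\in[b,2b]$ are chosen successively.

Lines with the same $i$ have distance at least $b\ge\Delta'$ from each other and from $y=0$. Suppose that the line $(i,j)$ has distance less than $\Delta'$ from a line $(i',j')$ with $i'<i$. Then

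$$|jb_i-j'b_{i'}|<\Delta'\qquad\text{and}\qquad b|z_i-z_{i'}|<2\Delta'.$$

The second inequality leaves fewer than $4I\Delta'/b$ values of $i'$. For each triple $(i',j,j')$, the first excludes an interval of values $b_i$ of length at most $2\Delta'$. The excluded set has measure at most $8kL\Delta'^2/b<b$. So the $b_i$ can be chosen to make all lines $\Delta'$-separated.

Bring the number of lines to $L$ by adding parameters from $\Delta'\mathbb Z^2$ with negative slope and norm at most $C\Delta\sqrt L$. These lines carry segments over $[-1/4,1/4]$. All parameters have norm at most $Ckb\le CL^{-3\alpha/4}$, so the transfer to orthogonal regression is possible for large $L$.

The line $(i,j)$ carries the segment over $[z_i-1/2,z_i]$. Let $\epsilon_j=1$ if the binary digit sum of $j$ is even, and $\epsilon_j=-1$ otherwise. The first drawing contains the edge on $y=0$, and its segments with $\epsilon_j=1$ are prolonged over $W_i$. The second drawing omits this edge, and its segments with $\epsilon_j=-1$ are prolonged over $W_i$. Give each segment a weight proportional to the length of its projection on the $x$-axis. These lengths lie in $[0.5,0.6]$, so [1] holds for both drawings. Their total is the same in both, because $\sum_{j=0}^{k-1}\epsilon_j=0$.

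Before normalization, the difference of the two densities vanishes for $x$ outside the $W_i$. For $x\in W_i$, put $\eta=b_i(x-z_i)$, so that $0\le\eta\le2kb/L$. With $T_u$ denoting translation by $u$, the difference equals

$$\sum_{j=0}^{k-1}\epsilon_jf(y-j\eta)=\prod_{\mu=0}^{n-1}(1-T_{2^\mu\eta})f(y).$$

This is the identity behind the construction of Prouhet (1851).

Write $f$ as the $n$-fold convolution of the density $\phi$ of $\mathcal N(0,\sigma^2/n)$, and apply one difference operator to each factor. Since $\|(1-T_u)\phi\|_1\le|u|\sqrt n/\sigma$ and $n\le k$, the $L^1$ norm in $y$ is at most

$$\Big(\frac{k\eta\sqrt n}\sigma\Big)^n\le\Big(\frac{12k^3\Delta}{\sigma\sqrt L}\Big)^n\le\big(12L^{-\alpha/2}\big)^n\le\exp\big(-c_\alpha(\log L)^2\big).$$

Integration over $x$, normalization and the addition of an independent error to $x$ do not increase this bound. □
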